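\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[top=2.5cm,bottom=2.5cm,left=2cm,right=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true,citecolor=magenta,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{condition}{Condition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Leb}{\operatorname{Leb}}
\newcommand{\sH}{\mathcal{H}}
\newcommand{\bsig}{\bm{\sigma}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bJ}{\bm{J}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\hl}{\underline{h}}
\newcommand{\hu}{\bar{h}}

\begin{document}
\title{Optimal concentration of multi-overlaps for random ferromagnets\\ and the random field Ising model}
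\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study systems of $n$ Ising spins with independent couplings of total variance $\mathcal{O}(n)$, whose pair covariances stay non-negative when the external fields vary site by site in an interval. This includes multi-body ferromagnets in non-negative fields and the random field Ising model. We prove that the total variance of the $k$-replica overlap, integrated over a homogeneous field, is $\mathcal{O}(k/\sqrt n)$ at every temperature, and that this is optimal for the class in both $k$ and $n$. The earlier bound of Barbier, Chan and Macris decays as $n^{-1/8}$, grows exponentially with $k$, and requires non-negative couplings and an additional Poisson perturbation. For dilute $p$-spin ferromagnets our bound is uniform in $k$, and for each $p\ge3$ the rate $n^{-1/2}$ is attained for suitable parameters. For ferromagnets and the random field Ising model we also obtain the rate $n^{-2/3}$ outside a set of fields of small measure.
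\end{abstract}

{\hypersetup{linkcolor=black}\tableofcontents}

\section{Introduction}

The Gibbs measure of a disordered spin system is commonly probed by drawing independent configurations $\bsig^{(1)},\bsig^{(2)},\dots$ from it and forming the multi-overlaps $Q_k\equiv\frac1n\sum_{i=1}^n\sigma_i^{(1)}\cdots\sigma_i^{(k)}$, or overlaps for short. On sparse graphs the cavity method involves the whole distribution of the local magnetizations \cite{MP}, and hence overlaps of every order. Replica symmetry in its strong form is the statement that each $Q_k$ is close to a deterministic number. This requires that $Q_k$ fluctuates little under the Gibbs measure, and also that its Gibbs average fluctuates little from sample to sample.

Barbier, Chan and Macris \cite{BCM} proved such a statement at all temperatures for models with independent non-negative couplings. They add to the Hamiltonian a homogeneous field and a sparse Poisson field of amplitude $h_1$. After integration over the homogeneous field and the Poisson intensity, their main theorem \cite[Theorem 3]{BCM} bounds the total variance of $Q_k$ by $\mathcal{O}(k^2(\tanh h_1)^{-k}n^{-1/8})$. For the magnetization $Q_1$ they obtain $\mathcal{O}(n^{-1/3})$. The proof rests on the Griffiths-Kelly-Sherman (GKS) inequalities. They leave two questions about this theorem open: whether the Poisson field is needed, and whether the Fortuin-Kasteleyn-Ginibre (FKG) inequality can replace GKS, so as to include the random field Ising model (RFIM).

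For the RFIM, the results on total concentration that we know of concern $k\le2$. Krzakala, Ricci-Tersenghi and Zdeborov\'a \cite{KRZ} observed that FKG bounds the spin glass susceptibility by the ferromagnetic one. Chatterjee \cite{Cha} proved that $Q_2$ concentrates for centred Gaussian fields of almost every strength. Itoi and Utsunomiya \cite{IU} treated $Q_2$, without a rate, for short-range FKG models with general disorder, at almost every temperature and homogeneous field. Concentration of all overlaps has since been obtained in two other settings, optimal Bayesian inference \cite{BP} and log-concave measures \cite{BPS}. These proofs go through identities of Ghirlanda-Guerra type, generated by a Gaussian or Poisson field.

In this paper we answer both questions of \cite{BCM} and find the optimal rate. We keep their hypothesis that the couplings are independent with total variance $\mathcal{O}(n)$. In place of GKS we ask only that pair covariances are non-negative for all inhomogeneous fields with values in a given interval. With no perturbation other than the homogeneous field, the integrated variance of $Q_k$ is then $\mathcal{O}(k/\sqrt n)$. This improves on \cite{BCM} already for $k=1$. The factor $k$ disappears under an exponential moment assumption which holds on Erd\H{o}s-R\'enyi hypergraphs.

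The exponent $1/2$ has a physical explanation. At a first-order transition the disorder can shift the critical field by an amount of order $n^{-1/2}$, and inside that window the overlaps do not self-average. We prove a matching lower bound for dilute $p$-spin ferromagnets with $p\ge3$ and suitable parameters. Such windows are rare, however. For ferromagnets and the RFIM, the fields at which the sample-to-sample variance exceeds $t$ have measure $\mathcal{O}(kn^{-1/2}t^{-3/4})$, which gives the rate $n^{-2/3}$ at typical fields. Random field models on unions of stars attain this bound. We also show that no averaging is needed at fields where the limiting pressure is differentiable.

The proof uses no Ghirlanda-Guerra identities. The classical argument for $Q_1$ compares $\la Q_1\ra$ with difference quotients of the pressure, which concentrate. For $k\geq 2$ we take difference quotients along \emph{all} non-negative directions in the space of fields, subtract a Legendre penalty, and maximize over the direction. Positivity of the covariances traps this maximum between the $k$-th moments of the positive parts of the local magnetizations at two nearby homogeneous fields. Maximization preserves Lipschitz constants, so the maximum obeys the same variance bound as a single difference quotient. A choice of step adapted to the location of the transitions then gives the rate $n^{-1/2}$.

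Section \ref{sec:results} contains the setting and the statements. The upper bounds are proved in Section \ref{sec:upper} and the lower bounds in Section \ref{sec:lower}. The appendices recall some standard tools and show that positivity of the covariances at homogeneous fields alone would not suffice.

\section{Positively correlated spin models and overlap concentration}\label{sec:results}

For $\bsig\in\{\pm1\}^n$ and $X\subset\{1,\dots,n\}$ write $\sigma_X\equiv\prod_{i\in X}\sigma_i$. Given real random couplings $\bJ=(J_X)$ and a vector of fields $\bu\in\mathbb{R}^n$, define the Hamiltonian and the pressure
\begin{align*}
\sH_0(\bsig)\equiv-\sum_XJ_X\sigma_X\,,\qquad
P_n(\bu)\equiv\frac1n\ln\sum_{\bsig}\exp\Big(-\sH_0(\bsig)+\sum_{i=1}^nu_i\sigma_i\Big)\,.
\end{align*}
The inverse temperature is absorbed in the couplings. We write $\la-\ra_{\bu}$ for the Gibbs average over any number of independent replicas, $\la F;G\ra\equiv\la FG\ra-\la F\ra\la G\ra$, and $m_i(\bu)\equiv\la\sigma_i\ra_{\bu}$. A scalar argument $h$ stands for the homogeneous field $h\bm1=(h,\dots,h)$. The symbols $\E$, $\Var$, $\Cov$ and $\|\cdot\|_2$ refer to the couplings, and $p_n\equiv\E P_n$. Throughout, $I=[\hl,\hu]$ is a compact interval and $\Leb$ is Lebesgue measure.

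\begin{condition}\label{c1}
The $J_X$ are independent and $\sum_X\Var(J_X)\le C_Pn$ for a constant $C_P>0$.
\end{condition}

\begin{condition}\label{c2}
Almost surely, $\la\sigma_i;\sigma_j\ra_{\bu}\ge0$ for all $i,j$ and all $\bu\in I^n$.
\end{condition}

Condition \ref{c1} is that of \cite{BCM}. Condition \ref{c2} says that each $m_i$ is non-decreasing in every coordinate on $I^n$. It holds in the following two classes.
\begin{itemize}
\item \emph{The GKS class:} $\hl\ge0$ and almost surely all $J_X\ge0$. Then $\la\sigma_X\ra_{\bu}\ge0$ and $\la\sigma_X;\sigma_Y\ra_{\bu}\ge0$ for all $X,Y$ and $\bu\in I^n$ \cite{Gri,KS}.
\item \emph{The FKG class:} almost surely $\sH_0(\bsig\vee\bsig')+\sH_0(\bsig\wedge\bsig')\le\sH_0(\bsig)+\sH_0(\bsig')$ for all $\bsig,\bsig'$. Then $\la F;G\ra_{\bu}\ge0$ for all non-decreasing $F,G$ and all $\bu\in\mathbb{R}^n$ \cite{FKG}.
\end{itemize}
For bounds that are uniform in $k$, and only for those, we will also use
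\begin{align}\label{expmom}
\frac1n\sum_{i=1}^n\E\,e^{4\Lambda_i}\le A\,,\qquad\text{where}\quad\Lambda_i\equiv\max_{h\in I}|h|+\sum_{X\ni i}|J_X|\,.
\end{align}

\begin{example}[Dilute $p$-spin ferromagnet]\label{ex1}
Fix $p\ge2$, $J,\gamma>0$ and $H\ge0$. Let $J_X=H$ for $|X|=1$ and $J_X=J\eta_X$ for $|X|=p$, with independent Bernoulli variables $\eta_X$ of mean $\pi_n=\gamma n/\binom np$. All other couplings vanish. For $\hl\ge0$ this model is in the GKS class, with $C_P=\gamma J^2$. Each degree is binomial with mean $p\gamma$, so \eqref{expmom} holds with $A=\exp(4(H+\hu)+p\gamma(e^{4J}-1))$. Finite mixtures over $p$ are covered in the same way.
\end{example}

\begin{example}[Random field Ising model]\label{ex2}
Let the couplings be independent, with $J_X\ge0$ for $|X|=2$, $J_X$ of either sign for $|X|=1$, and $J_X=0$ otherwise. This model is in the FKG class. Condition \ref{c1} holds, for instance, for i.i.d.\ fields of finite variance and pair couplings which are deterministic or are as in Example \ref{ex1}.
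\end{example}

Independence of the replicas gives $\la Q_k\ra_h=\frac1n\sum_im_i(h)^k$. The thermal, disorder and total fluctuations are
\begin{gather*}
T_k(h)\equiv\big\la(Q_k-\la Q_k\ra_h)^2\big\ra_h\,,\qquad D_k(h)\equiv\Var\la Q_k\ra_h\,,\\
V_k(h)\equiv\E\big\la(Q_k-\E\la Q_k\ra_h)^2\big\ra_h=\E\,T_k(h)+D_k(h)\,.
\end{gather*}
We begin with a small refinement of the thermal bound $2k/n$ of \cite[Theorem 1]{BCM}.

\begin{theorem}[Thermal concentration]\label{thm:thermal}
Under Condition \ref{c2}, almost surely, for all $k\ge1$,
\begin{align*}
\int_Idh\,T_k(h)\le\frac{2(1+\ln k)}{n}\,.
\end{align*}
\end{theorem}

Our main result is the following.

\begin{theorem}[Total concentration of the overlaps]\label{thm:main}
Under Conditions \ref{c1} and \ref{c2}, for all $n,k\ge1$,
\begin{align}\label{main1}
\int_Idh\,\E\big\la(Q_k-\E\la Q_k\ra_h)^2\big\ra_h\le224\,k\sqrt{\frac{C_P}{n}}+\frac{2(1+\ln k)}{n}\,.
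\end{align}
If \eqref{expmom} also holds, then
\begin{align}\label{main2}
\sup_{k\ge1}\int_Idh\,\E\big\la(Q_k-\E\la Q_k\ra_h)^2\big\ra_h\le224\sqrt{\frac{AC_P}{n}}+\frac An\,.
\end{align}
\end{theorem}

\noindent\textbf{Remark:} The Poisson perturbation of \cite{BCM} consists of independent non-negative one-body couplings of total variance at most $n$. Thus \eqref{main1}, with $C_P+1$ in place of $C_P$, also applies to their perturbed model at each fixed Poisson intensity. Next, the right side of \eqref{main1} does not depend on $I$. For fixed $k$, the average of $V_k$ over a shrinking interval $[0,s_n]$ therefore vanishes as soon as $s_n\sqrt n\to\infty$. Finally, the theorem becomes false if Condition \ref{c2} is imposed only at homogeneous fields, see Proposition \ref{prop:counter}.

\medskip
The next two theorems concern individual values of the field.

\begin{theorem}[Concentration at a fixed field]\label{thm:fixed}
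Consider a sequence of models with $n\to\infty$ satisfying Conditions \ref{c1} and \ref{c2} with fixed $C_P$ and $I$. Suppose that $p_n-p_n(\hl)$ converges pointwise on $I$ to a function $p_\infty$. If $p_\infty$ is differentiable at $h\in(\hl,\hu)$, then $V_k(h)\to0$ for every $k\ge1$.
\end{theorem}

The functions $p_n$ are convex and $1$-Lipschitz. Hence convergence always holds along a subsequence, and at most countably many fields are then excluded.

\begin{theorem}[Concentration at typical fields]\label{thm:typical}
Assume Condition \ref{c1}. Assume either that the model is in the GKS class, and set $C_*=C_P$, or that it is in the FKG class and $\sum_X|X|\Var(J_X)\le C_*n$ with $C_*>0$. Then for all $n,k\ge1$ and $t>0$,
\begin{align}\label{level}
\Leb\{h\in I:D_k(h)>t\}\le330\,k\sqrt{\frac{C_*}{n}}\;t^{-3/4}\,.
\end{align}
Consequently, for any $\varepsilon>0$ and all $h\in I$ outside a set of measure at most $2\varepsilon$, which may depend on $n$ and $k$,
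\begin{align}\label{twothirds}
V_k(h)\le\Big(\frac{330\,k}{\varepsilon}\Big)^{4/3}\Big(\frac{C_*}{n}\Big)^{2/3}+\frac{2(1+\ln k)}{\varepsilon n}\,.
\end{align}
\end{theorem}

For the RFIM one can take $C_*=2C_P$. Our last theorem gives matching lower bounds.

\begin{theorem}[Optimality of the rates]\label{thm:lower}
\leavevmode
\begin{enumerate}
\item[(i)] For each $p\ge3$ there are $\beta,\gamma_0>0$ and $I\subset(0,1)$ such that the model of Example \ref{ex1} with $\gamma\ge\gamma_0$, $J=\beta/\gamma$ and $H=0$ satisfies, for every $k\ge1$,
\begin{align*}
\liminf_{n\to\infty}\sqrt n\int_Idh\,D_k(h)>0\,.
\end{align*}
\item[(ii)] There is a numerical constant $c\in(0,1)$ with the following property. For all $n,k\ge1$ and $n^{-2}\le t\le c$, there is an RFIM on $n$ spins with $C_P=C_*=1$ such that
\begin{align*}
\Leb\{h\in[0,1]:D_k(h)>t\}\ge c\min\Big\{1,\frac{k}{\sqrt n}\,t^{-3/4}\Big\}\,.
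\end{align*}
\end{enumerate}
\end{theorem}

\noindent\textbf{Remark:} Take $t=c$ in (ii) and note that $V_k\le1$. For large $n$, the supremum of $\int_0^1dh\,V_k$ over all models satisfying Conditions \ref{c1} and \ref{c2} with $C_P=1$ and $I=[0,1]$ is thus $\min\{1,k/\sqrt n\}$, up to numerical factors. The choice $t=n^{-2/3}$ shows that the exponent in \eqref{twothirds} is optimal too. The examples in (ii) use fields of both signs. Within the GKS class we claim optimality only for the power of $n$ in Theorem \ref{thm:main}, which is given by (i).

\section{Proofs of the concentration bounds}\label{sec:upper}

Conditions \ref{c1} and \ref{c2} are in force in this section, although the proof of Theorem \ref{thm:thermal} uses only the second.

\subsection{Preliminary remarks}\label{sec:prelim}

Fix $k\ge1$, write $x_+=\max\{x,0\}$, and let $\phi(x)\equiv(x_+)^k$. Set
\begin{align*}
\Phi(h)\equiv\frac1n\sum_{i=1}^n\phi(m_i(h))\,,\qquad\tilde\Phi(h)\equiv\frac1n\sum_{i=1}^n\phi(-m_i(h))\,.
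\end{align*}
Since $\la Q_k\ra_h=\Phi(h)+(-1)^k\tilde\Phi(h)$, we have
\begin{align}\label{split}
D_k(h)\le2\Var\Phi(h)+2\Var\tilde\Phi(h)\,.
\end{align}
The flipped Hamiltonian $\sH_0(-\bsig)$ has couplings $(-1)^{|X|}J_X$ and magnetizations $-m_i(-\bu)$. It satisfies Conditions \ref{c1} and \ref{c2} on the interval $-I$, and it is in the FKG class if $\sH_0$ is. Its function $\Phi$, evaluated at $-h$, is $\tilde\Phi(h)$. In the GKS class we simply have $\tilde\Phi=0$. It will therefore be enough to study $\Phi$.

The next lemma optimizes the step of a difference quotient separately at each field. A constant step would only lead to $n^{-1/3}$. The proof uses intervals on which length times mass is constant, a device known from the spectral theory of Schr\"odinger operators \cite{Wei}.

\begin{lemma}[Integration with an adapted step]\label{lem:step}
Let $\kappa>0$ and $B\ge0$. Let $f:I\to\mathbb{R}$ be continuous and non-decreasing with $f(\hu)-f(\hl)\le B$. Suppose that a measurable function $w:I\to[0,B]$ satisfies
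\begin{align}\label{stephyp}
w(h)\le\frac{\kappa}{b-h}+f(b)-f(h)\qquad\text{for all }h<b\text{ in }I\,.
\end{align}
Then $\int_Idh\,w(h)^2\le14\kappa B$.
\end{lemma}

\begin{proof}
We may assume $B>0$. Put $b_0=\hu$. As long as $b_{j-1}>\hl$, let $b_j$ be the smallest point of $[\hl,b_{j-1}]$ such that
\begin{align*}
\ell_jr_j\le\kappa\,,\qquad\text{where}\quad\ell_j\equiv b_{j-1}-b_j\,,\quad r_j\equiv f(b_{j-1})-f(b_j)\,.
\end{align*}
By continuity $\ell_jr_j=\kappa$ unless $b_j=\hl$. Equality forces $\ell_j\ge\kappa/B$, so the construction stops at some $b_N=\hl$. Put also $r_0\equiv B/2$.

Let $h=b_{j-1}-x$ with $0<x\le\ell_j$. The choice $b=b_{j-1}$ in \eqref{stephyp} gives $w(h)\le r_j+\kappa/x$. For $j\ge2$, the choice $b=b_{j-2}$ gives $w(h)\le\kappa/\ell_{j-1}+r_{j-1}+r_j=r_j+2r_{j-1}$. The bound $w(h)\le r_j+2r_{j-1}$ holds for $j=1$ as well, because $w\le B$. Using $\int_0^\infty dx\min\{\kappa/x,R\}^2=2\kappa R$, we find
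\begin{align*}
\int_{b_j}^{b_{j-1}}dh\,w(h)^2\le2\ell_jr_j^2+2\int_0^\infty dx\,\min\{\kappa/x,2r_{j-1}\}^2\le2\kappa r_j+8\kappa r_{j-1}\,.
\end{align*}
Since $r_1+\dots+r_N\le B$, the sum over $j$ is at most $2\kappa B+8\kappa(B+B/2)=14\kappa B$.
\end{proof}

\subsection{Thermal fluctuations: Proof of Theorem \ref{thm:thermal}}

We follow the argument of \cite{BCM}, but keep the powers of $m_i$. Let $s_k(x)\equiv\sum_{l=0}^{k-1}|x|^l$. By Condition \ref{c2},
\begin{align}
T_k=\frac1{n^2}\sum_{i,j}\big(\la\sigma_i\sigma_j\ra^k-m_i^km_j^k\big)
&=\frac1{n^2}\sum_{i,j}\la\sigma_i;\sigma_j\ra\sum_{l=0}^{k-1}\la\sigma_i\sigma_j\ra^{k-1-l}m_i^lm_j^l\nonumber\\
&\le\frac1{n^2}\sum_{i,j}\la\sigma_i;\sigma_j\ra\,s_k(m_i)\,.\label{thermalpt}
\end{align}
As $\sum_j\la\sigma_i;\sigma_j\ra_h=dm_i/dh$, a change of variables gives
\begin{align}\label{thermalint}
\int_Idh\,T_k(h)\le\frac1{n^2}\sum_{i=1}^n\int_{m_i(\hl)}^{m_i(\hu)}dx\,s_k(x)\,.
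\end{align}
Each integral is at most $\int_{-1}^1dx\,s_k(x)=2\sum_{l=1}^kl^{-1}\le2(1+\ln k)$.\qed

\subsection{Disorder fluctuations: Proof of Theorem \ref{thm:main}}

In the first step we compare $\Phi$ with a maximum of difference quotients of the pressure. In the second we show that this maximum concentrates, which controls $\Phi$ at each field. In the third we integrate over the field.

\subsubsection{Step 1: A variational difference quotient}

Let $\phi^*(y)\equiv\max_{|x|\le1}\{xy-\phi(x)\}$. The function $\phi$ is convex and has a subgradient in $[0,k]$ at each point of $[-1,1]$. Therefore
\begin{align}\label{legendre}
\phi(x)=\max_{v\in[0,1]}\{kvx-\phi^*(kv)\}\,,\qquad|x|\le1\,.
\end{align}
For $a<b$ in $I$ define
\begin{align}\label{defG}
G_{a,b}\equiv\max_{\bv\in[0,1]^n}\Big\{k\,\frac{P_n(a\bm1+(b-a)\bv)-P_n(a\bm1)}{b-a}-\frac1n\sum_{i=1}^n\phi^*(kv_i)\Big\}\,.
\end{align}

\begin{lemma}[Comparison with the overlaps]\label{lem:sandwich}
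Almost surely, $\Phi(a)\le G_{a,b}\le\Phi(b)$ for all $a<b$ in $I$.
\end{lemma}

\begin{proof}
Since $\partial P_n/\partial u_i=m_i/n$, the expression in braces in \eqref{defG} equals
\begin{align*}
\frac1n\sum_{i=1}^n\Big(kv_i\int_0^1ds\,m_i\big(a\bm1+s(b-a)\bv\big)-\phi^*(kv_i)\Big)\,.
\end{align*}
The fields appearing here belong to $[a,b]^n$. By Condition \ref{c2} the integral lies between $m_i(a)$ and $m_i(b)$. As $v_i\ge0$, the whole expression lies between
\begin{align*}
\frac1n\sum_{i=1}^n\big(kv_im_i(a)-\phi^*(kv_i)\big)\qquad\text{and}\qquad\frac1n\sum_{i=1}^n\big(kv_im_i(b)-\phi^*(kv_i)\big)\,.
\end{align*}
Each of these sums can be maximized one coordinate at a time. By \eqref{legendre} the maxima are $\Phi(a)$ and $\Phi(b)$.
\end{proof}

\subsubsection{Step 2: Concentration of the variational quotient}

\begin{lemma}[Variance of the quotient]\label{lem:varG}
Let $\kappa\equiv2k\sqrt{C_P/n}$. For all $a<b$ in $I$ we have $\sqrt{\Var G_{a,b}}\le\kappa/(b-a)$.
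\end{lemma}

\begin{proof}
Formula \eqref{defG} defines $G_{a,b}$ for every real vector $\bJ$. For fixed $\bv$, the $J_X$-derivative of the expression in braces is
\begin{align}\label{derJ}
\frac{k}{n(b-a)}\big(\la\sigma_X\ra_{a\bm1+(b-a)\bv}-\la\sigma_X\ra_a\big)\,.
\end{align}
Its modulus is at most $L\equiv2k/(n(b-a))$, whatever $\bv$ and $\bJ$ are. The maximum over $\bv$ is therefore $L$-Lipschitz in each $J_X$. The Efron-Stein inequality \eqref{ES} and Condition \ref{c1} give $\Var G_{a,b}\le L^2C_Pn$, which is the claim.
\end{proof}

Let $f(h)\equiv\E\,\Phi(h)$, a continuous non-decreasing function with values in $[0,1]$. We separate the upward and downward deviations of $\Phi$:
\begin{align*}
w^+(h)\equiv\|(\Phi(h)-f(h))_+\|_2\,,\qquad w^-(h)\equiv\|(f(h)-\Phi(h))_+\|_2\,.
\end{align*}
Thus $\Var\Phi=(w^+)^2+(w^-)^2$. For $h<b$, Lemma \ref{lem:sandwich} gives $\Phi(h)\le G_{h,b}$ and $\E\,G_{h,b}\le f(b)$, whence
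\begin{align*}
\Phi(h)-f(h)\le G_{h,b}-\E\,G_{h,b}+f(b)-f(h)\,.
\end{align*}
For $a<h$ it gives $f(h)-\Phi(h)\le\E\,G_{a,h}-G_{a,h}+f(h)-f(a)$ in the same way. Taking positive parts and norms,
\begin{align}\label{wpm}
w^+(h)\le\sqrt{\Var G_{h,b}}+f(b)-f(h)\,,\qquad w^-(h)\le\sqrt{\Var G_{a,h}}+f(h)-f(a)\,.
\end{align}

\subsubsection{Step 3: Integration over the field}

Let $B\equiv\max_{h\in I}(\E\la Q_{2k}\ra_h)^{1/2}\le1$. Jensen's inequality gives $\|\Phi(h)\|_2\le B$, so $f$, $w^+$ and $w^-$ take values in $[0,B]$. By \eqref{wpm} and Lemma \ref{lem:varG}, we can apply Lemma \ref{lem:step} to $w^+$ and $f$ on $I$, and to $h\mapsto w^-(-h)$ and $h\mapsto-f(-h)$ on $-I$. Hence $\int_Idh\,\Var\Phi\le28\kappa B$. The spin flip does not change $\kappa$ or $B$, so the same bound holds for $\tilde\Phi$. From \eqref{split} we obtain
\begin{align}\label{Dint}
\int_Idh\,D_k(h)\le112\,\kappa B=224\,kB\sqrt{\frac{C_P}{n}}\,.
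\end{align}
Together with Theorem \ref{thm:thermal} this proves \eqref{main1}.

Now assume \eqref{expmom}. Conditioning on all spins except $\sigma_i$ shows that $|m_i(h)|\le\tanh\Lambda_i\le1-e^{-2\Lambda_i}$ for $h\in I$. For $|x|<1$ we have $k|x|^k\le s_k(x)\le(1-|x|)^{-1}$. It follows that $k^2m_i^{2k}\le e^{4\Lambda_i}$, and so $kB\le\sqrt A$ in \eqref{Dint}. It also follows that the $i$-th integral in \eqref{thermalint} is at most $4\Lambda_i\le e^{4\Lambda_i}$, and so $\int_Idh\,\E\,T_k\le A/n$. This proves \eqref{main2}.\qed

\subsection{Fluctuations at a fixed field: Proof of Theorem \ref{thm:fixed}}

Take $\ell>0$ with $h\pm2\ell\in I$, and set $\omega_n\equiv p_n'(h+\ell)-p_n'(h-\ell)$. The function $\phi$ is $k$-Lipschitz on $[-1,1]$, each $m_i$ is non-decreasing, and $p_n'=\E\la Q_1\ra$. Therefore $f(h+\ell)-f(h-\ell)\le k\omega_n$. By \eqref{wpm} and Lemma \ref{lem:varG} we get $w^\pm(h)\le\kappa/\ell+k\omega_n$. The same applies to the flipped model, so $D_k(h)\le8(\kappa/\ell+k\omega_n)^2$.

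For the thermal part, \eqref{thermalpt} gives $T_k\le kT_1$. Moreover $dT_1/dh=n\la(Q_1-\la Q_1\ra)^3\ra\ge-2nT_1$. When $n\ell\ge1$ this implies
\begin{align*}
\la Q_1\ra_{h+\ell}-\la Q_1\ra_h=n\int_0^\ell ds\,T_1(h+s)\ge\frac{1-e^{-2n\ell}}{2}\,T_1(h)\ge\frac{T_1(h)}3\,.
\end{align*}
Altogether $V_k(h)\le3k\omega_n+8(\kappa/\ell+k\omega_n)^2$. As $n\to\infty$ we have $\kappa\to0$ and, by convexity of $p_n$,
\begin{align*}
\limsup_{n\to\infty}\omega_n\le\frac{p_\infty(h+2\ell)-p_\infty(h+\ell)}{\ell}-\frac{p_\infty(h-\ell)-p_\infty(h-2\ell)}{\ell}\,.
\end{align*}
The right side tends to $0$ with $\ell$, because $p_\infty$ is differentiable at $h$.\qed

\subsection{Fluctuations at typical fields: Proof of Theorem \ref{thm:typical}}

In Lemma \ref{lem:varG} we bounded the difference of Gibbs averages in \eqref{derJ} by $2$. The correlation inequalities show that it is of order $b-a$ on average over the field. We will use that, for a non-decreasing function $\psi$ and $0<\ell<\hu-\hl$,
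\begin{align}\label{telescope}
\int_{\hl}^{\hu-\ell}da\,\big(\psi(a+\ell)-\psi(a)\big)\le\ell\,\big(\psi(\hu)-\psi(\hl)\big)\,.
\end{align}

\begin{lemma}[Averaged variance of the quotient]\label{lem:avG}
Under the hypotheses of Theorem \ref{thm:typical}, let $\kappa_*\equiv2k\sqrt{C_*/n}$. For $0<\ell<\hu-\hl$,
\begin{align*}
\int_{\hl}^{\hu-\ell}da\,\Var G_{a,a+\ell}\le\frac{\kappa_*^2}{\ell}\,.
\end{align*}
\end{lemma}

\begin{proof}
In the GKS case let $\psi_X(h)\equiv\la\sigma_X\ra_h$ and $R_X\equiv1$. In the FKG case let $\psi_X(h)\equiv\sum_{i\in X}m_i(h)$ and $R_X\equiv2|X|$. In both cases $\psi_X$ is non-decreasing, $\psi_X(\hu)-\psi_X(\hl)\le R_X$, and
\begin{align}\label{dominate}
|\la\sigma_X\ra_{\bu}-\la\sigma_X\ra_a|\le\psi_X(a+\ell)-\psi_X(a)\qquad\text{for all }\bu\in[a,a+\ell]^n\,.
\end{align}
Under GKS this holds because $\la\sigma_X\ra_{\bu}$ is non-decreasing in $\bu$. Under FKG we use a classical domination argument, in the spirit of \cite{Leb}. Both functions $\sum_{i\in X}\sigma_i\pm\sigma_X$ are non-decreasing in $\bsig$, so their averages are non-decreasing in $\bu$. The left side of \eqref{dominate} is thus at most $\sum_{i\in X}(m_i(\bu)-m_i(a))$, and \eqref{dominate} follows.

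Let $\bJ^X$ be $\bJ$ with $J_X$ replaced by an independent copy $J_X'$. Each of the two classes is defined by linear inequalities on the couplings, and $\bJ^X$ has the same law as $\bJ$. So almost surely the whole segment $(1-s)\bJ+s\bJ^X$, $s\in[0,1]$, lies in the class. Write $\psi_X^s$ for the function $\psi_X$ along this segment. We integrate \eqref{derJ} over the segment and apply \eqref{dominate}. The resulting bound does not depend on $\bv$, so it passes to the maximum:
\begin{align*}
|G_{a,a+\ell}(\bJ)-G_{a,a+\ell}(\bJ^X)|\le\frac{k|J_X-J_X'|}{n\ell}\int_0^1ds\,\min\big\{2,\psi_X^s(a+\ell)-\psi_X^s(a)\big\}\,.
\end{align*}
We square, use Jensen's inequality and $\min\{2,x\}^2\le2x$, and integrate with \eqref{telescope}:
\begin{align*}
\int_{\hl}^{\hu-\ell}da\,\big(G_{a,a+\ell}(\bJ)-G_{a,a+\ell}(\bJ^X)\big)^2\le\frac{2k^2R_X}{n^2\ell}\,(J_X-J_X')^2\,.
\end{align*}
The lemma now follows from \eqref{ES} and $\sum_XR_X\Var(J_X)\le2C_*n$.
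\end{proof}

We turn to \eqref{level}. Since $D_k\le1$ we may assume $t\le1$. Let $y\equiv\sqrt{t/32}$ and $\ell\equiv\kappa_*y^{-1/2}$. If $w^+(h)>2y$, then by \eqref{wpm}
\begin{align*}
h>\hu-\ell\,,\qquad\text{or}\qquad\Var G_{h,h+\ell}>y^2\,,\qquad\text{or}\qquad f(h+\ell)-f(h)>y\,.
\end{align*}
Markov's inequality, Lemma \ref{lem:avG} and \eqref{telescope} give
\begin{align*}
\Leb\{h\in I:w^+(h)>2y\}\le\ell+\frac{\kappa_*^2}{\ell y^2}+\frac\ell y\le3\kappa_*y^{-3/2}\,,
\end{align*}
a bound which is trivial if $\ell\ge\hu-\hl$. The same estimate holds for $w^-$ and, by Section \ref{sec:prelim}, for the two analogous functions built from $\tilde\Phi$. Outside the union of these four sets, \eqref{split} gives $D_k\le32y^2=t$. The union has measure at most
\begin{align*}
12\kappa_*y^{-3/2}=24\cdot32^{3/4}\,k\sqrt{C_*/n}\;t^{-3/4}\,.
\end{align*}
As $24\cdot32^{3/4}<330$, this proves \eqref{level}. For \eqref{twothirds}, choose $t$ so that the right side of \eqref{level} equals $\varepsilon$, and apply Markov's inequality to $\E\,T_k$ using Theorem \ref{thm:thermal}.\qed

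\section{Proofs of the lower bounds}\label{sec:lower}

\subsection{The dilute \texorpdfstring{$p$}{p}-spin ferromagnet: Proof of Theorem \ref{thm:lower}(i)}

We first find an interval of values which the magnetization avoids, but which its mean has to cross as $h$ increases. During the crossing $V_1$ is of order one. We then show that the disorder prevents the crossing from being too fast. In this subsection $n$ is large, and $c,C$ denote positive constants which may change from line to line but do not depend on $n$ or $h$.

By Appendix \ref{app:poly} there is a polynomial $K_p$ of degree at most $p$, whose coefficients differ by $\mathcal{O}(1/n)$ from those of $x^p$, such that
\begin{align}\label{kraw}
\binom np^{-1}\sum_{|X|=p}\sigma_X=K_p(Q_1)\,.
\end{align}

\subsubsection{Step 1: A gap for the magnetization}

Let $\mathcal{I}(x)\equiv\frac{1+x}2\ln(1+x)+\frac{1-x}2\ln(1-x)$ and $\Psi_h(x)\equiv\beta x^p+hx-\mathcal{I}(x)$ on $[-1,1]$. Since $\mathcal{I}(x)\ge x^2/2$ and $p\ge3$, the ratio $\mathcal{I}(x)/x^p$ diverges as $x\downarrow0$. It attains its minimum $\beta_c>0$ over $(0,1]$ at some point $x_*$. We choose, in this order,
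\begin{itemize}
\item $0<x_1<x_2<x_*$ such that $\beta_cx^p<\mathcal{I}(x)$ on $[x_1,x_2]$;
\item $\hu\in(0,1)$ such that $\beta_cx^p+\hu x<\mathcal{I}(x)$ on $[x_1,x_2]$;
\item $\beta\in(0,\beta_c)$ such that $\beta_c-\beta<\hu(x_*-x_2)$;
\item $\hl\in(0,\hu)$ such that $\hl<(\beta_c-\beta)x_1^p$.
\end{itemize}
Then $x$ is not a maximizer of $\Psi_h$ in any of the following cases:
\begin{align}\label{cases}
h\in I,\ x\in[-1,0]\cup[x_1,x_2]\,;\qquad h=\hl,\ x\in[x_1,1]\,;\qquad h=\hu,\ x\in[-1,x_2]\,.
\end{align}
In the first two cases $\Psi_h(x)\le0$, while $\max\Psi_h>0$ because $\Psi_h(0)=0$ and $\Psi_h'(0)=h>0$. In the third, $\Psi_{\hu}(x)\le\hu x_2<\hu x_*-(\beta_c-\beta)\le\Psi_{\hu}(x_*)$. By compactness there is $\delta>0$ such that $\Psi_h(x)\le\max\Psi_h-4\delta$ in all the cases \eqref{cases}.

We now compare the dilute model with its mean. By \eqref{kraw}, $-\E\,\sH_0(\bsig)=\beta nK_p(Q_1)$. Put $\epsilon=\delta/\beta$. Bernstein's inequality \eqref{bernstein} and a union bound give
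\begin{align*}
\mathbb{P}\Big(\max_{\bsig}|\sH_0(\bsig)-\E\,\sH_0(\bsig)|>\delta n\Big)\le2^{n+1}\exp\Big(-\frac{\epsilon^2\gamma n}{2+2\epsilon/3}\Big)\,.
\end{align*}
This is at most $2(2/e)^n$ when $\gamma\ge\gamma_0\equiv(2+2\epsilon/3)/\epsilon^2$. On the complementary event, Stirling's formula shows that the total Boltzmann weight of $\{Q_1=x\}$ lies between the two values $2^n\exp(n\Psi_h(x)\pm(\delta n+o(n)))$. This holds uniformly in $h\in I$ and in the possible values $x$ of $Q_1$. Hence in each case of \eqref{cases}, the probability under $\E\la-\ra_h$ that $Q_1$ falls in the indicated set is at most $e^{-cn}$.

Let $\mu(h)\equiv\E\la Q_1\ra_h$ and $r\equiv(x_2-x_1)/3$. The smooth increasing function $\mu$ satisfies $\mu(\hl)\le x_1+o(1)$ and $\mu(\hu)\ge x_2-o(1)$. On the interval $W\equiv\{h\in I:x_1+r\le\mu(h)\le x_2-r\}$ we have $|Q_1-\mu(h)|\ge r$ with probability at least $1-e^{-cn}$. Therefore
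\begin{align}\label{window}
\int_Wdh\,\mu'(h)=r\,,\qquad V_1(h)\ge\frac{r^2}4\quad\text{for }h\in W\,.
\end{align}

\subsubsection{Step 2: Disorder fluctuations dominate the slope}

We bound the variance of $q\equiv\la Q_1\ra_h$ from below through its covariance with the number of hyperedges. Such projections are a standard source of lower bounds on fluctuations \cite{WA}.

We have $\partial q/\partial J_X=\la Q_1;\sigma_X\ra$, which is non-negative by GKS. Its own $J_X$-derivative is $-2\la\sigma_X\ra\la Q_1;\sigma_X\ra$, so it changes by a factor at most $e^{2J}$ as $J_X$ runs through $[0,J]$. Consequently, for $|X|=p$,
\begin{align*}
\Cov(q,\eta_X)=\pi_n(1-\pi_n)\,\E\big[q|_{\eta_X=1}-q|_{\eta_X=0}\big]\ge\pi_n(1-\pi_n)Je^{-2J}\,\E\la Q_1;\sigma_X\ra\,.
\end{align*}
We sum over $X$ and use \eqref{kraw}. Since $\Var(\sum_X\eta_X)=\gamma n(1-\pi_n)$, the Cauchy-Schwarz inequality gives
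\begin{align}\label{project}
\sqrt{D_1(h)}\ge c\sqrt n\;\E\la Q_1;K_p(Q_1)\ra\,.
\end{align}
Next, $\la Q_1;K_p(Q_1)\ra=\la(Q_1-q)(K_p(Q_1)-K_p(q))\ra$, and
\begin{align*}
K_p(Q_1)-K_p(q)=(Q_1-q)\Big(\sum_{l=0}^{p-1}Q_1^l\,q^{p-1-l}+\mathcal{O}(1/n)\Big)\,.
\end{align*}
By GKS, $m_i\ge\tanh\hl$ for all $i$, and so $q\ge\tanh\hl$. The last bracket is thus bounded, and it is at least $c$ when $Q_1>0$. By Step 1 the event $Q_1\le0$ has probability at most $e^{-cn}$. Hence $\E\la Q_1;K_p(Q_1)\ra\ge c\,\E\,T_1-Ce^{-cn}$. As $\mu'=n\,\E\,T_1$, inequality \eqref{project} becomes
\begin{align}\label{slope}
\sqrt{D_1(h)}\ge\frac{c\,\mu'(h)}{\sqrt n}-C\sqrt n\,e^{-cn}\,.
\end{align}

\subsubsection{Step 3: From the magnetization to all overlaps}

On $W$ we have $V_1\ge\sqrt{V_1}\sqrt{D_1}\ge\frac r2\sqrt{D_1}$. Integrating \eqref{slope} and using \eqref{window} gives $\int_Wdh\,V_1\ge c/\sqrt n$. The thermal part contributes at most $2/n$ by Theorem \ref{thm:thermal}, so $\int_Idh\,D_1\ge c/\sqrt n$.

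For general $k$ let $\lambda_k\equiv k(\tanh\hl)^{k-1}$. By GKS each $m_i$ is non-decreasing in every coupling and is at least $\tanh\hl$. So $q$ and $\la Q_k\ra-\lambda_kq$ are both non-decreasing in every coupling. The Harris inequality gives $\Cov(\la Q_k\ra,q)\ge\lambda_kD_1$, and the Cauchy-Schwarz inequality then gives $D_k\ge\lambda_k^2D_1$. This proves (i).\qed

\subsection{Random fields on stars: Proof of Theorem \ref{thm:lower}(ii)}

We use independent stars, each of which is sensitive to its disorder in a different window of fields. Let $c_0\equiv e^{-6}/16$ and $d\equiv\lceil3n\sqrt t/c_0\rceil$. For $n^{-2}\le t\le c$ and $c$ small enough,
\begin{align}\label{drange}
3/c_0\le d\le6n\sqrt t/c_0\le n/2\,.
\end{align}
Form $M\equiv\lfloor n/(d+1)\rfloor\ge n/(4d)$ disjoint stars, each with one centre and $d$ leaves. The remaining spins have no couplings. Every edge has coupling $1$, and every leaf has the deterministic field $\lambda\equiv1+\frac12\ln(4k)$.

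Given that its centre equals $\pm1$, a leaf has mean $\theta_\pm(h)\equiv\tanh(\lambda+h\pm1)$. The inequalities $1-\tanh x\le2e^{-2x}$ and $\cosh^{-2}x\ge e^{-2x}$, valid for $x\ge0$, give
\begin{align}\label{theta}
\theta_-\ge1-\frac1{2k}\quad\text{for }h\ge0\,,\qquad\theta_+-\theta_-\ge\frac{e^{-6}}{2k}\quad\text{for }h\in[0,1]\,.
\end{align}
After summing over the leaves, a centre with field $\zeta$ has magnetization $\tanh(\zeta+\Gamma(h))$, where
\begin{align*}
\Gamma(h)\equiv h+\frac d2\ln\frac{\cosh(\lambda+h+1)}{\cosh(\lambda+h-1)}\,,\qquad0\le\Gamma'(h)=1+\frac d2(\theta_+-\theta_-)\le1+\frac dk\quad\text{for }h\ge0\,.
\end{align*}
Let $\ell\equiv\sqrt d/(2(1+d/k))$. We give the $j$-th centre the field $\zeta_j\equiv\xi_j\sqrt d-\Gamma((j-1)\ell)$, where $\xi_1,\dots,\xi_M$ are independent uniform signs. The only random couplings are these one-body terms, and their total variance is $Md\le n$. So this is an RFIM with $C_P=C_*=1$.

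Let $h\in[(j-1)\ell,j\ell]\cap[0,1]$ with $1\le j\le M$. Then $\zeta_j+\Gamma(h)-\xi_j\sqrt d\in[0,\sqrt d/2]$. Changing $\xi_j$ from $-1$ to $1$ therefore raises the magnetization $m$ of the $j$-th centre by at least $\tanh1+\tanh\frac12>1$. Each of its leaves has magnetization $\frac{1+m}2\theta_++\frac{1-m}2\theta_-$. By \eqref{theta} and $(1-\frac1{2k})^{k-1}\ge\frac12$, the $k$-th power of this magnetization increases by at least
\begin{align*}
k\,\theta_-^{k-1}\,\frac{\theta_+-\theta_-}2\ge\frac{e^{-6}}8=2c_0\,.
\end{align*}
The contribution of the $j$-th star to $n\la Q_k\ra_h$ thus increases by at least $2c_0d-2\ge c_0d$. The contributions of different stars are independent, so $D_k(h)\ge(c_0d/(2n))^2>t$.

These windows cover a subset of $[0,1]$ of measure $\min\{1,M\ell\}$. Since $\ell\ge\frac14\min\{\sqrt d,k/\sqrt d\}$, this measure is at least $\min\{1/4,\,kn/(16d^{3/2})\}$. The bound $d\le6n\sqrt t/c_0$ from \eqref{drange} completes the proof, after decreasing $c$ if necessary.\qed

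\appendix
\section{Some standard tools}

\subsection{Inequalities for independent variables}

The following three facts can be found in \cite{BLM}. Let $\bJ$ have independent coordinates, and let $\bJ^X$ be obtained by resampling $J_X$. The Efron-Stein inequality states that, for square integrable $G(\bJ)$,
\begin{align}\label{ES}
\Var G(\bJ)\le\frac12\sum_X\E\big[(G(\bJ)-G(\bJ^X))^2\big]\,.
\end{align}
The Harris inequality states that two bounded functions of $\bJ$, both non-decreasing in each coordinate, have non-negative covariance. Bernstein's inequality states that if $S$ is a sum of independent centred variables bounded by $1$ in modulus, and $\Var S\le v$, then for $x>0$
\begin{align}\label{bernstein}
\mathbb{P}(|S|\ge x)\le2\exp\Big(-\frac{x^2}{2v+2x/3}\Big)\,.
\end{align}

\subsection{The polynomial in \texorpdfstring{\eqref{kraw}}{the mean Hamiltonian}}\label{app:poly}

Let $K_j$ be the average of $\sigma_X$ over all sets with $|X|=j$. Multiplication by $\sigma_i$ removes $i$ from $X$ if $i\in X$, and adds it otherwise. Averaging over $i$ and $X$ gives
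\begin{align*}
Q_1K_j=\Big(1-\frac jn\Big)K_{j+1}+\frac jnK_{j-1}\,,\qquad K_0=1\,,\quad K_1=Q_1\,.
\end{align*}
By induction, $K_j$ is a polynomial of degree $j$ in $Q_1$. For fixed $j$ its coefficients are within $\mathcal{O}(1/n)$ of those of $x^j$.

\section{On the role of inhomogeneous fields in Condition \ref{c2}}

Thermal concentration, and total concentration of $Q_1$, are proved in \cite{BCM} assuming non-negative pair covariances only along the line of homogeneous fields. This weaker hypothesis does not control the disorder fluctuations of $Q_2$.

\begin{proposition}[Homogeneous fields do not suffice]\label{prop:counter}
There is $c>0$ such that, for every large $n$ divisible by $3$, some model satisfying Condition \ref{c1} with $C_P=1$ has both of the following properties for all $h\in[0,1]$: $\la\sigma_i;\sigma_j\ra_h\ge0$ for all $i,j$ and all realizations of the couplings, and $D_2(h)\ge c$.
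\end{proposition}

\begin{proof}
Let $n=3d$ and $Y=\{2d+1,\dots,n\}$. Define weights on pairs of spins by $g_+\equiv2$ and by $g_-(1,1)=g_-(-1,-1)=2$, $g_-(1,-1)=3$, $g_-(-1,1)=1$. With a uniform random sign $\xi$, set
\begin{align*}
-\sH_0(\bsig)\equiv\ln\cosh Q_1+\xi\sqrt n\,\sigma_Y+\sum_{j=1}^d\ln g_{\sigma_Y}(\sigma_{2j-1},\sigma_{2j})\,.
\end{align*}
In the expansion of this function in the monomials $\sigma_X$, only $J_Y$ is random, and its variance is $n$.

Let $\rho_{\pm,h}$ be the probability measure proportional to $e^{hnQ_1}\prod_jg_\pm(\sigma_{2j-1},\sigma_{2j})$. The two measures have the same normalizing constant, and both satisfy the FKG lattice condition. Under $\rho_{+,h}$ all magnetizations equal $\tanh h$. Under $\rho_{-,h}$ the two spins of a pair have magnetizations $\tanh h\pm1/(4\cosh^2h)$, and the spins of $Y$ have magnetization $\tanh h$. The averages of $Q_2$ under the two measures thus differ by $1/(24\cosh^4h)$. For $h\in[-1,2]$, the $h$-derivative of each magnetization is at least the variance of that spin, which is bounded below, and it is at most $2$.

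Let $\nu_h$ be the Gibbs measure with the term $\ln\cosh Q_1$ omitted. Its marginal on $Y$ is proportional to the product measure with means $\tanh h$, multiplied by $1+\xi\tanh(\sqrt n)\sigma_Y$. Uniformly in $h\in[-1,2]$, this factor changes the law of any two spins of $Y$ by $\mathcal{O}((\tanh2)^{d-2})$, and $\nu_h(\sigma_Y\ne\xi)=\mathcal{O}(e^{-\sqrt n})$. Given the spins of $Y$, the pairs are distributed as under $\rho_{\sigma_Y,h}$. So all one-spin and two-spin averages under $\nu_h$ are within $\mathcal{O}(e^{-\sqrt n})$ of those under $\rho_{\xi,h}$.

Restoring the factor $\cosh Q_1$ turns the Gibbs measure into the mixture $\alpha\nu_{h+1/n}+(1-\alpha)\nu_{h-1/n}$, with $\alpha/(1-\alpha)\in[e^{-2},e^2]$. Each $\Delta_i\equiv\nu_{h+1/n}(\sigma_i)-\nu_{h-1/n}(\sigma_i)$ is at least a positive constant times $1/n$. The formula for the covariance of a mixture gives, for large $n$,
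\begin{align*}
\la\sigma_i;\sigma_j\ra_h\ge\alpha(1-\alpha)\Delta_i\Delta_j-\mathcal{O}(e^{-\sqrt n})>0\,.
\end{align*}
Finally, $m_i(h)=\rho_{\xi,h}(\sigma_i)+\mathcal{O}(1/n)$. The two equally likely values of $\la Q_2\ra_h$ therefore differ by $1/(24\cosh^4h)+\mathcal{O}(1/n)$, which bounds $D_2$ from below.
\end{proof}

\end{document}
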